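\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\EE{\mathbb E}

\title{On the Number of Vertices and Faces of Polyhedra whose Constraint Matrices Have Few Distinct Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of faces of each dimension of $P=\{x\in\RR^d: Ax\le b\}$ in terms of the number of distinct entries in a column of the real matrix $A$. For $0,1$-matrices all these bounds are attained, and the one for vertices is the known bound $d!$. If the entries come from a fixed finite set $S$ whose differences span a $\QQ$-vector space of dimension $r\ge1$, we show that $P$ can have $(d!)^{(r+1)/2-o(1)}$ vertices. This exponent is optimal when $S$ lies in a number field of degree $r$. For example, the maximum for entries in $\{0,1,\sqrt2\}$ is $(d!)^{3/2+o(1)}$.
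\end{abstract}

\section{Introduction}

Let $A\in\RR^{m\times d}$ and $b\in\RR^m$, and write $P(A,b)=\{x\in\RR^d: Ax\le b\}$. Elbassioni, Lotker and Seidel \cite{ELS} proved that $P(A,b)$ has at most $d!$ vertices if $A$ is a $0,1$-matrix. Our first result extends their theorem to faces of every dimension and to arbitrary real entries.

\begin{theorem}\label{t-upper}
Suppose that every column of $A\in\RR^{m\times d}$ contains at most $q$ distinct nonzero numbers, where $q\ge1$. Then for all $b\in\RR^m$ and $0\le k\le d$, the number of $(d-k)$-dimensional faces of $P(A,b)$ is at most
$$
\Phi(d,q,k)=\sum_{t=0}^k(-1)^{k-t}\binom kt\binom{t+q}{q}^d\ \le\ \binom{k+q}{q}^d .
$$
\end{theorem}

For $q=1$ the bound $\Phi$ is attained for all $k$ simultaneously. By inclusion--exclusion, $\Phi(d,1,k)$ counts the maps $[d]\to\{0,\dots,k\}$ whose image contains $1,\dots,k$, or equivalently the chains of $k$ nonempty subsets of $[d]$. These chains index the $(d-k)$-faces of the sum of the permutahedron and the negative orthant, which is the extremal $0,1$-example in \cite{ELS}. In particular, $\Phi(d,1,d)=d!$.

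For fixed $q$, Theorem \ref{t-upper} allows $(d!)^{q+o(1)}$ vertices. Our second result shows that the exponent really does grow linearly with $q$, and determines it for alphabets that span a number field. For a finite set $S\subset\RR$, let $V_S(d)$ be the largest number of vertices of $P(A,b)$ over all $m$, all $A\in S^{m\times d}$ and all $b\in\RR^m$. The {\it rank} of $S$ is the dimension of the $\QQ$-vector space spanned by $S-S$.

\begin{theorem}\label{t-rank}
Fix a finite set $S\subset\RR$ of rank $r\ge1$, and let $d\to\infty$. Then
\begin{equation}\label{e-rank}
(d!)^{(r+1)/2}\,e^{-O(d\sqrt{\ln d\,\ln\ln d})}\ \le\ V_S(d)\ \le\ (d!)^{r}\,e^{O(d)} .
\end{equation}
If $S$ lies in a number field of degree $g$, then also
\begin{equation}\label{e-field}
V_S(d)\le (d!)^{(g+1)/2}\,e^{O(d)} .
\end{equation}
In particular, if $g=r$ then $V_S(d)=(d!)^{(r+1)/2+o(1)}$.
\end{theorem}

Thus a bound of the form $C^d d!$ holds for a fixed alphabet $S$ if and only if $S$ is contained in an arithmetic progression. Every other alphabet allows at least $(d!)^{3/2-o(1)}$ vertices. The alphabet $\{0,1,2^{1/q},\dots,2^{(q-1)/q}\}$ has $q$ nonzero elements and exponent exactly $(q+1)/2$, so the exponent $q$ given by Theorem \ref{t-upper} is within a factor $2$ of the truth. For the remaining alphabets of rank $r\ge2$, such as $\{0,1,\pi\}$, we do not close the gap in (\ref{e-rank}).

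The closest earlier bounds involve determinants. The journal version of \cite{ELS} bounds the number of vertices by $d!\,W/\delta$, where $W$ is the volume of the convex hull of the origin and the rows, and $\delta$ is the least absolute value of a nonzero $d\times d$ minor. Bludov et al.\ \cite{BGK} give a bound, tight in its parameters, in terms of the ratio of the largest minor to an average one. The number of distinct entries controls neither ratio, and the Upper Bound Theorem (see \cite{Z}) gives only $2^{O(d^2)}$ for fixed $q$. Among lower bounds, Castillo and Ferroni \cite{CF} recently constructed $0,1$-polytopes with $(d!)^{1-o(1)}$ facets. The upper bounds in Theorem \ref{t-rank} are short: the one in (\ref{e-rank}) counts points of a sumset, as Bihan \cite{Bi} does for tropical systems, and (\ref{e-field}) adds a norm estimate to the volume argument of \cite{ELS}. Most of our work goes into the lower bound.

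Section \ref{s2} collects three tools. Theorems \ref{t-upper} and \ref{t-rank} are proved in Sections \ref{s3} and \ref{s4}, respectively.

\section{Preliminaries}\label{s2}

The first tool is a form of the classical comparison between triangulations and Ehrhart polynomials \cite{BM,St}. We prove it with the half-open decompositions of \cite{KV}.

\begin{observation}\label{o-ehrhart}
Let $\mathcal T$ be a triangulation of an $N$-dimensional polytope $Q\subset\RR^N$, such that the vertices of $\mathcal T$ lie in $\ZZ^N$ and include $0$. Put $E(t)=|tQ\cap\ZZ^N|$. For $0\le k\le N$, the number of $k$-simplices of $\mathcal T$ containing $0$ is at most
$$\Delta^kE(0)=\sum_{t=0}^k(-1)^{k-t}\binom kt E(t).$$
\end{observation}

\begin{proof}
Choose a generic interior point $o$ of $Q$ very close to $0$. For an $N$-simplex $\sigma\in\mathcal T$, let $R(\sigma)$ be the set of vertices of $\sigma$ at which $o$ has a negative barycentric coordinate. Then $|R(\sigma)|\le N$ and $0\notin R(\sigma)$. Assign $x\in Q$ to the unique $\sigma$ whose interior contains $x+\varepsilon(o-x)$ for all small $\varepsilon>0$. The points assigned to $\sigma$ are the points of $\sigma$ whose barycentric coordinates are positive on $R(\sigma)$.

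If the barycenter of a $k$-simplex containing $0$ is assigned to $\sigma$, then that simplex arises from $\sigma$ by omitting $N-k$ vertices outside $R(\sigma)\cup\{0\}$. So the number of these $k$-simplices is at most
\begin{equation}\label{e-star}
\sum_{\sigma\ni0}\binom{N-|R(\sigma)|}{N-k}.
\end{equation}

Let $B(\sigma)$ be the set of integer points $\sum_v\lambda_v(v,1)\in\ZZ^{N+1}$, the sum being over the vertices of $\sigma$, with $\lambda_v\in(0,1]$ for $v\in R(\sigma)$ and $\lambda_v\in[0,1)$ otherwise. The last coordinate $h(z)$ of any $z\in B(\sigma)$ lies in $\{0,\dots,N\}$. Every integer point in the cone over $Q\times\{1\}$ is, in exactly one way, a point of some $B(\sigma)$ plus a nonnegative integer combination of the vectors $(v,1)$ of that $\sigma$. Hence
$$
E(t)=\sum_\sigma\sum_{z\in B(\sigma)}\binom{t+N-h(z)}{N},\qquad
\Delta^kE(0)=\sum_\sigma\sum_{z\in B(\sigma)}\binom{N-h(z)}{N-k}.
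$$
All terms are nonnegative, and the points $z=\sum_{v\in R(\sigma)}(v,1)$ with $\sigma\ni0$ already contribute (\ref{e-star}).
\end{proof}

Call a vertex of a system $Ax\le b$ in $\RR^d$ {\it simple} if exactly $d$ inequalities are tight at it. Simple vertices persist, with the same tight inequalities, under small changes of $A$ and $b$. For a finite set $X\subset\RR^d$, let $\nu(X)$ be the largest number of simple vertices of a system with rows in $X$. This number is invariant under invertible linear maps, and is positive if $X$ spans $\RR^d$. We write $\nu_S(d)=\nu(S^d)$, so that $V_S(d)\ge\nu_S(d)$.

\begin{observation}\label{o-faces}
Let $X$ span $\RR^d$. Suppose that a system with rows in $X$ has $M$ different sets of inequalities, each of which has linearly independent rows and is exactly the set of tight inequalities at some feasible point. Then $\nu(X)\ge M/2^d$.
\end{observation}

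\begin{proof}
Add rows from $X$ with large right-hand sides until the matrix has rank $d$. Then perturb the right-hand side generically, so that all vertices are simple. By linear independence, the hypothesis survives a small perturbation. Each of the $M$ sets now defines a nonempty face of a pointed polyhedron, so it is a subset of the $d$ tight inequalities of some vertex.
\end{proof}

The last tool is a case of the deformed product construction \cite{AZ}.

\begin{observation}\label{o-product}
Let $X\subset\RR^{d_1}\times\dots\times\RR^{d_p}$ and $X_i\subset\RR^{d_i}$ be finite. Suppose that for every $i$ and every $a\in X_i$, the set $X$ contains a vector whose $i$th block is $a$ and whose later blocks are zero. Then $\nu(X)\ge\prod_i\nu(X_i)$.
\end{observation}

\begin{proof}
Take systems $A_ix_i\le b_i$ attaining $\nu(X_i)$. Extend their rows to such vectors of $X$, and consider the system
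$$\sum_{j<i}C_{ij}x_j+A_ix_i\le\varepsilon^{p-i}b_i\qquad(i=1,\dots,p).$$
The substitution $x_i=\varepsilon^{p-i}x_i'$ turns it into $\sum_{j<i}\varepsilon^{i-j}C_{ij}x'_j+A_ix'_i\le b_i$. For small $\varepsilon>0$ this is a small perturbation of the product of the given systems.
\end{proof}

In particular, $\nu_S(pd)\ge\nu_S(d)^p$ if $0\in S$. Moreover, $\nu_S(d+1)\ge\nu_S(d)$ whenever $|S|\ge2$: replace the coordinate $a_{d+1}$ by $a_{d+1}-a_d$, and take $X_1=S^d$ and $X_2=S-S$.

\section{Proof of Theorem \ref{t-upper}}\label{s3}

We may suppose that $P=P(A,b)$ is nonempty and, after deleting redundant inequalities, that the rows $a_1,\dots,a_m$ are distinct and nonzero. Let
$$Q=(\conv\{0,e_1,\dots,e_q\})^d\subset\RR^{qd}.$$
In each column of $A$, encode $0$ by the zero vector of $\RR^q$ and the distinct nonzero values by distinct unit vectors. This turns the rows $a_i$ into distinct nonzero vertices $\hat a_i$ of $Q$, and there is a linear map $\pi:\RR^{qd}\to\RR^d$ with $\pi(\hat a_i)=a_i$.

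For each nonempty face $F$ of $P$, fix a point $x_F$ in its relative interior, and let $I(F)$ index the inequalities tight at $x_F$. Give height $0$ to the origin, height $b_i$ to $\hat a_i$, and a sufficiently large height to all other vertices of $Q$. The lower faces of the lifted polytope induce a subdivision of $Q$. Refine it to a triangulation $\mathcal T$ without new vertices.

Let $F$ have dimension $d-k$. On the vertices of $Q$, the linear function $v\mapsto\pi(v)^Tx_F$ is at most the height, with equality exactly at $0$ and at the $\hat a_i$ with $i\in I(F)$. These points therefore form a cell of the subdivision, and $\mathcal T$ triangulates this cell. Take a maximal simplex of that triangulation containing $0$. Its nonzero vertices have the same linear span as $\{\hat a_i:i\in I(F)\}$, and $\pi$ maps this span onto a space of dimension $k$. So we can select $k$ of these vertices, say $\hat a_i$ for $i\in I'$, whose images $a_i$ are linearly independent. Together with $0$ they form a $k$-simplex of $\mathcal T$. This simplex determines $F$, because
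$$F=\{x\in P: a_i^Tx=b_i\text{ for all }i\in I'\}.$$

Since $E(t)=|tQ\cap\ZZ^{qd}|=\binom{t+q}{q}^d$, Observation \ref{o-ehrhart} bounds the number of $(d-k)$-faces by $\Delta^kE(0)=\Phi(d,q,k)$. It also shows that all terms of $E(k)=\sum_{j=0}^k\binom kj\Delta^jE(0)$ are nonnegative, so $\Phi(d,q,k)\le E(k)$. \qed

\section{Proof of Theorem \ref{t-rank}}\label{s4}

We begin with the upper bounds. At each vertex $v$ choose $d$ linearly independent tight rows. If $c$ is their sum, then $v$ is the only maximizer of $c^Tx$ over the polyhedron, so different vertices give different sums. The group generated by $S-S$ is free abelian of rank $r$. Hence a sum of $d$ elements of $S$ takes $O(d^r)$ values, and the upper bound in (\ref{e-rank}) follows.

Now let $S$ lie in a number field of degree $g$. Scale $S$ to consist of algebraic integers, and let $H$ bound the absolute values of its elements and all their conjugates. The determinant of the rows chosen at $v$ is a nonzero algebraic integer, so its norm has absolute value at least $1$. By Hadamard's inequality, its images under the other $g-1$ embeddings have absolute value at most $(H\sqrt d)^d$. The simplex spanned by $0$ and these rows therefore has volume at least $(H\sqrt d)^{-(g-1)d}/d!$. These simplices lie in $[-H,H]^d$, and their interiors are disjoint because they lie in different normal cones. Thus $V_S(d)\le d!\,(2H)^d(H\sqrt d)^{(g-1)d}$, which gives (\ref{e-field}).

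\bigskip

We turn to the lower bound. From here on, implied constants depend only on $r$. Scale $S$ to have diameter $1$, and choose $\theta_1=1,\theta_2,\dots,\theta_r\in S-S$ linearly independent over $\QQ$. Then $|\theta_\rho|\le1$. Put
$$
\val(z)=\sum_{\rho=1}^r z_\rho\theta_\rho\quad(z\in\ZZ^r),\qquad
U_L=\{\val(z):z\in\ZZ^r,\ \|z\|_\infty\le L\}.
$$
We first build a polyhedron over the larger alphabet $U_L$, and afterwards return to $S$. For a large integer $k$ we use the parameters
$$
D=2^k,\qquad n=\lfloor D/k\rfloor,\qquad d_0=D+n,\qquad
T=\lceil2\sqrt{k\ln k}\,\rceil,\qquad L=\lceil 6rk\,2^{T/2}\rceil .
$$

The rows will have a few coefficients of size about $\sqrt D$ in a suitable basis, and each such coefficient must be spread evenly over the $D$ coordinates. A Walsh wavelet packet basis does this.

\begin{lemma}\label{l-basis}
There are vectors $w_1,\dots,w_D\in\ZZ^D$, an orthogonal basis $h_1,\dots,h_D$ of $\RR^D$, and a set $J\subseteq[D]$ with $|J|\ge(1-1/k)D$, such that
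\begin{itemize}
\item[(a)] $w_j=h_j+\sum_{l>j}\gamma_{jl}h_l$ for some real numbers $\gamma_{jl}$;
\item[(b)] $\sum_{j=1}^D h_j(p)^2\le2^T$ for every coordinate $p\in[D]$;
\item[(c)] $h_j(p)^2\le 2^T/D$ for all $j\in J$ and $p\in[D]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $h_+=w_+=(1,1)$, $h_-=(\frac12,-\frac12)$ and $w_-=(1,0)=h_-+\frac12h_+$. For a word $\omega$ over $\{+,-\}$, let $h_\omega$ and $w_\omega$ be the corresponding tensor products. The {\it excess} of $\omega$ is its number of pluses minus its number of minuses. It equals $\log_2\|h_\omega\|_2^2$.

Grow a binary tree from the empty word: a word is a leaf if it has length $k$ or excess $T$, and otherwise it has the children $\omega-$ and $\omega+$. To a node $\omega$ attach the space $h_\omega\otimes\RR^{2^{k-|\omega|}}$. The space of an inner node is the orthogonal sum of the spaces of its children. So the vectors $h_\omega\otimes e$, with $\omega$ a leaf and $e$ a standard unit vector of $\RR^{2^{k-|\omega|}}$, form an orthogonal basis of $\RR^D$. List them as $h_1,\dots,h_D$ in lexicographic order of the leaves, with $-$ before $+$. Let $w_1,\dots,w_D$ be the corresponding vectors $w_\omega\otimes e$.

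Expanding $w_\omega\otimes e$ gives $h_\omega\otimes e$ plus multiples of vectors $h_{\omega'}\otimes e$, where $\omega$ begins with $\alpha-$ and $\omega'$ begins with $\alpha+$ for some word $\alpha$. Such a vector lies in the space of the node $\alpha+$, all of whose leaves come after $\omega$. This proves (a). Since $\|h_j\|_2^2\le2^T$ and $\sum_jh_j(p)^2/\|h_j\|_2^2=1$, we get (b).

Let $J$ index the leaves of length $k$. For $j\in J$ all entries of $h_j$ have the same absolute value, which gives (c). Finally, $1-|J|/D$ is the probability that a simple random walk reaches $T$ in fewer than $k$ steps. By Hoeffding's inequality this is at most $ke^{-T^2/(2k)}\le1/k$.
\end{proof}

\begin{lemma}\label{l-core}
For large $k$, we have $\ \ln\nu_{U_L}(d_0)\ge\frac{r+1}{2}\,d_0\ln d_0-O(d_0\ln k)$.
\end{lemma}

\begin{proof}
{\it Labels.} Let $\mu=\lfloor\sqrt n\rfloor$ and
$$
Z=\{z\in\ZZ^r:\ 0\le z_2,\dots,z_r\le\mu,\ \ 0\le\val(z)<1\}.
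$$
Each choice of $z_2,\dots,z_r$ admits exactly one $z_1$. Thus $|Z|=(\mu+1)^{r-1}$, and $\|z\|_\infty\le r\sqrt n$ on $Z$. As $\val$ is injective, the set $\Gamma=\{0,\dots,n-1\}+\val(Z)\subset[0,n)$ satisfies
$$|\Gamma|=n(\mu+1)^{r-1}\ge n^{(r+1)/2}.$$
For $0\le i<n$ and $\tau\in\Gamma$, put
$$u_i(\tau)=\min\{1,\max\{0,\tau-i\}\},\qquad \beta_i(u)=iu+u^2/2 .$$
Then $\sum_iu_i(\tau)=\tau$, and
\begin{equation}\label{e-max}
u_i(\tau)\text{ is the unique maximizer of }u\tau-\beta_i(u)\text{ over }u\in[0,1].
\end{equation}
Let $z_i(\tau)$ be the element of $Z\cup\{e_1\}$ with value $u_i(\tau)$. Let $\Omega$ be the set of all $t\in\Gamma^D$ with $t_j=0$ for $j\notin J$. We will construct a system that has a separate face for at least half of the labels $t\in\Omega$.

\smallskip
{\it Rows.} We use a randomized nearest-plane rounding, in the spirit of \cite{Ba,Kl}. Choose $t\in\Omega$ and $\zeta_1,\dots,\zeta_D\in[0,1)$ uniformly and independently. For each $i$, define successively for $j=1,\dots,D$
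$$
\eta_{ij}=-\EE\,z_i(t_j)-\sum_{l<j}\gamma_{lj}c_{il},\qquad
s_{ij}=\lfloor\eta_{ij}+\zeta_j\mathbf 1\rfloor,\qquad
c_{ij}=z_i(t_j)+s_{ij}.
$$
The floor is taken coordinatewise, so $s_{ij},c_{ij}\in\ZZ^r$. Note that
\begin{equation}\label{e-prefix}
\text{for fixed }\zeta,\text{ the vector }s_{ij}\text{ depends on $t$ only through }u_i(t_1),\dots,u_i(t_{j-1}).
\end{equation}
Set $a_i(t)=\sum_j\val(c_{ij})\,w_j\in\RR^D$. Its $p$th entry is $\val(Y_{ip})$, where $Y_{ip}=\sum_jw_j(p)c_{ij}\in\ZZ^r$. By Lemma \ref{l-basis}(a),
$$
Y_{ip}=\sum_jh_j(p)\,\xi_{ij},\qquad
\xi_{ij}=\bigl(z_i(t_j)-\EE\,z_i(t_j)\bigr)+(s_{ij}-\eta_{ij}).
$$

Fix $i$, $p$ and one of the $r$ coordinates, and write $Y$ and $\xi_j$ for that coordinate of $Y_{ip}$ and $\xi_{ij}$. Condition on all $t_l,\zeta_l$ with $l<j$. The two summands of $\xi_j$ are then independent with mean zero, and the second has absolute value at most $1$. For $j\notin J$ the first summand vanishes. For $j\in J$ we have $z_i(t_j)\in\{0,e_1\}$ unless $t_j\in[i,i+1)$, an event of probability $1/n$. So the first summand has variance at most $1+r^2$. In all cases, therefore, $\xi_j$ has conditional mean $0$ and conditional variance at most $3r^2$. Also $|\xi_j|\le3r\sqrt D$ for $j\in J$, and $|\xi_j|\le1$ otherwise.

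Let $\lambda=1/(3r2^{T/2})$. By Lemma \ref{l-basis}(b) and (c), $|\lambda h_j(p)\xi_j|\le1$ for all $j$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and conditioning successively, we obtain
$$
\EE\,e^{\pm\lambda Y}\le\exp\Bigl(3r^2\lambda^2\sum_jh_j(p)^2\Bigr)\le e^{1/3}<2 .
$$
Hence $|Y|>L$ has probability at most $4e^{-\lambda L}\le4e^{-2k}$. There are $rnD\le r4^k$ such events, so for large $k$ none occurs with probability at least $1/2$. We may thus fix $\zeta$ so that
$$\Omega'=\{t\in\Omega:\ a_i(t)\in U_L^D\text{ for all }i\}$$
has at least $|\Omega|/2$ elements.

\smallskip
{\it The system.} As in the Cayley trick, we add one variable $y_i$ for each $i$. Consider the inequalities
\begin{equation}\label{e-system}
a_i(t)^Tx-y_i\ \le\ \sum_{j=1}^D\varepsilon^j\beta_i(u_i(t_j))\qquad(0\le i<n,\ t\in\Omega')
\end{equation}
in $(x,y)\in\RR^D\times\RR^n$. Their coefficients lie in $U_L$. By (\ref{e-prefix}), each inequality depends only on $i$ and on the string $u_i(t)=(u_i(t_1),\dots,u_i(t_D))$. We include it once for each such pair.

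Fix $t\in\Omega'$, and define $x(t)$ by $w_j^Tx(t)=\varepsilon^jt_j$ for $j\in[D]$. At $x=x(t)$, the inequality given by $i$ and $t'\in\Omega'$ reads
$$
y_i\ \ge\ \sum_{j=1}^D\varepsilon^j\Bigl(u_i(t'_j)\,t_j-\beta_i(u_i(t'_j))+\val(s_{ij}(t'))\,t_j\Bigr).
$$
Suppose that $u_i(t')\ne u_i(t)$, and let $j$ be the first position where these strings differ. Compare the right-hand sides for $t'$ and for $t$ as polynomials in $\varepsilon$. By (\ref{e-prefix}), $s_{il}(t')=s_{il}(t)$ for all $l\le j$. So the coefficients of $\varepsilon^l$ agree for $l<j$, and by (\ref{e-max}) the coefficient of $\varepsilon^j$ is strictly larger for $t$.

There are finitely many such comparisons. Hence, for one sufficiently small $\varepsilon>0$ and all $t\in\Omega'$ and $i$, the string $u_i(t)$ gives strictly the largest lower bound on $y_i$ at $x(t)$. Setting each $y_i$ equal to this bound yields a feasible point whose tight inequalities are exactly those indexed by $(i,u_i(t))$, $0\le i<n$. Their rows are linearly independent because of the $y$-coordinates. They determine $t$, since $t=\sum_iu_i(t)$. Observation \ref{o-faces} now gives
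$$
\nu_{U_L}(d_0)\ \ge\ 2^{-d_0-1}|\Gamma|^{|J|}\ \ge\ 2^{-d_0-1}\,n^{(r+1)(1-1/k)D/2}.
$$
The lemma follows from $D=d_0(1-O(1/k))$, $\ln n=\ln d_0-O(\ln k)$ and $\ln d_0=O(k)$.
\end{proof}

To pass from $U_L$ to $S$, we borrow the triangular structure behind Lindstr\"om's solution of the coin-weighing problem \cite{Li}, in its Fourier form (cf.\ \cite{Bs}).

\begin{lemma}\label{l-alphabet}
If $\ell$ is an integer with $2^{\ell-1}\ge rL$, then for every $d'\ge1$,
$$\ln\nu_S(16^\ell d')\ \ge\ 16^\ell\,(1-e^{-\ell/2})\,\ln\nu_{U_L}(d').$$
\end{lemma}

\begin{proof}
View a vector of length $16^\ell d'$ as a function $f:\{-1,1\}^{4\ell}\to\RR^{d'}$. As new coordinates take its Fourier coefficients
$$\hat f(I)=16^{-\ell}\sum_yf(y)\prod_{i\in I}y_i\in\RR^{d'}\qquad(I\subseteq[4\ell]),$$
listed by nondecreasing $|I|$. If $f$ depends only on the variables in $I$, then all blocks after $\hat f(I)$ vanish.

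Let $f$ range over all such functions with values in $S^{d'}$. For $I\ne\emptyset$, the coordinates of $2^{|I|}\hat f(I)$ range independently over all sums of $2^{|I|-1}$ elements of $S-S$. The set $S-S$ is symmetric and contains $0$, so these sums include $U_L$ when $|I|\ge\ell$. For these $I$ we may take $X_I=2^{-|I|}U_L^{d'}$ in Observation \ref{o-product}. For the other $I$ we take $X_I=2^{-|I|}(S-S)^{d'}$, or $S^{d'}$ if $I=\emptyset$. These sets span $\RR^{d'}$, so they contribute factors of at least $1$. By Hoeffding's inequality, the sets with $|I|<\ell$ make up a fraction at most $e^{-\ell/2}$ of all $I$.
\end{proof}

It remains to choose $k$. Let $\ell=\ell(k)$ be the least integer with $2^{\ell-1}\ge rL$. Then $T/2\le\ell=O(\sqrt{k\ln k})$, and $e^{-\ell/2}\le1/k$ for large $k$. Given a large $d$, take the largest $k$ with $k\,16^\ell d_0\le d$. By maximality,
$$k=\Theta(\ln d)\qquad\text{and}\qquad\ln d_0=\ln d-O(\sqrt{k\ln k}).$$
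The integer $B=\lfloor d/(16^\ell d_0)\rfloor$ satisfies $(1-1/k)d\le16^\ell Bd_0\le d$. We now apply the two consequences of Observation \ref{o-product}, Lemma \ref{l-alphabet} with $d'=Bd_0$, and Lemma \ref{l-core}:
\begin{align*}
\ln V_S(d)&\ge\ln\nu_S(16^\ell Bd_0)\ \ge\ (1-1/k)\,16^\ell B\,\ln\nu_{U_L}(d_0)\\
&\ge(1-1/k)^2\,d\,\Bigl(\frac{r+1}{2}\ln d_0-O(\ln k)\Bigr)\\
&=\frac{r+1}{2}\,d\ln d-O\bigl(d\sqrt{\ln d\,\ln\ln d}\bigr).
\end{align*}
Since $d^d\ge d!$, this is the lower bound in (\ref{e-rank}). \qed

\bigskip

The construction also applies to integer matrices with entries in $\{0,1,K\}$, where $K\ge2$ may depend on $d$. Independence of the $\theta_\rho$ was used only to make $\val$ injective on $Z\cup\{e_1\}$. This remains true with $r=2$, $\theta_2=1/K$ and $\mu=\min\{\lfloor\sqrt n\rfloor,K-1\}$. Then $|\Gamma|\ge n\min\{K,\sqrt n\}$, and the same computation gives, uniformly in $K$,
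$$
V_{\{0,1,K\}}(d)\ \ge\ \min\{K,\sqrt d\}^d\;d!\;e^{-O(d\sqrt{\ln d\,\ln\ln d})}.
$$
So for $K\le\sqrt d$, three values suffice to attain, up to a factor $d^{o(d)}$, the bound $(2K+1)^dd!$ of \cite{ELS} for entries in $\{-K,\dots,K\}$. On the other hand, by Theorem \ref{t-upper} these three values never give more than $\binom{d+2}{2}^d$ vertices, however large $K$ is.

\begin{thebibliography}{99}

\bibitem{AZ} N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, {\it Contemporary Mathematics} 223 (1999), 57--90.

\bibitem{Ba} L. Babai, On Lov\'asz' lattice reduction and the nearest lattice point problem, {\it Combinatorica} 6 (1986), 1--13.

\bibitem{BM} U. Betke and P. McMullen, Lattice points in lattice polytopes, {\it Monatshefte f\"ur Mathematik} 99 (1985), 253--265.

\bibitem{Bi} F. Bihan, Irrational mixed decomposition and sharp fewnomial bounds for tropical polynomial systems, arXiv:1410.7905.

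\bibitem{BGK} M. Bludov, D. Gribanov, M. Klimenko, A. Kupavskii, Z. L\'angi, V. Voronov and A. Rogozin, On the vertices of Delta-modular polyhedra, arXiv:2506.12774.

\bibitem{Bs} N. H. Bshouty, Optimal algorithms for the coin weighing problem with a spring scale, {\it Proc.\ COLT}, 2009.

\bibitem{CF} F. Castillo and L. Ferroni, Almost factorial many facets for 0/1-polytopes, arXiv:2608.27247.

\bibitem{ELS} K. Elbassioni, Z. Lotker and R. Seidel, Upper bound on the number of vertices of polyhedra with $0,1$-constraint matrices, arXiv:cs/0507038; journal version in {\it Information Processing Letters} 100 (2006), 69--71.

\bibitem{Kl} P. Klein, Finding the closest lattice vector when it's unusually close, {\it Proc.\ SODA}, 2000, 937--941.

\bibitem{KV} M. K\"oppe and S. Verdoolaege, Computing parametric rational generating functions with a primal Barvinok algorithm, {\it Electronic Journal of Combinatorics} 15 (2008), R16.

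\bibitem{St} R. P. Stanley, Decompositions of rational convex polytopes, {\it Annals of Discrete Mathematics} 6 (1980), 333--342.

\bibitem{Z} G. M. Ziegler, {\it Lectures on Polytopes}, Springer, 1995.

\end{thebibliography}

\end{document}
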